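\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\cK}{{\cal K}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cV}{{\cal V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{On sharp bounds and a Krylov subspace formula for the ratio of Ritz and refined residual norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the range of the ratio of the Ritz and refined residual norms, given the quantities of the least squares and line search method and the positive separation of the Ritz value. Without the separation, these quantities give no positive lower bound for the refined residual norm. In particular, a lower bound of Ravibabu is false. For Krylov subspaces we replace the separation by the Ritz pairs of the earlier steps. Near a simple eigenvalue of an arbitrary matrix, they give a formula for the refined residual norm $\sigma$ at step $k$ whose relative error tends to zero with $k\sigma$, uniformly in the initial vector. For Hermitian matrices they also give a sharp bound that needs no gap or convergence assumption.
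\end{abstract}

\section{Introduction}
A projection method for a large eigenvalue problem builds a subspace and extracts approximate eigenpairs from it. The standard extraction is the Rayleigh-Ritz projection. Its vectors can be poor even when the subspace is good, unless the wanted Ritz value is separated from the rest of the projected matrix \cite{JS,Shao}. The refined projection \cite{Jia97} keeps the Ritz value and takes the unit vector of least residual norm. The least squares and line search (LLS) method \cite{RS,Rav} corrects the Ritz vector by solving a linear system and an eigenvalue problem of order two.

Let $r$ and $\sigma$ be the Ritz and refined residual norms. One would like to know $r/\sigma$ before paying for the refined vector. Jia \cite{Jia04} bounded this ratio in terms of the angle between the two vectors, and Jia and Zheng \cite{JZ} extended the bounds to nonlinear problems. To avoid the refined vector, Ravibabu \cite[Theorem 8]{Rav} stated that
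\begin{equation}\label{old}
\frac{(\tau-1)r^2}{\tau(14\tau^2\omega+1)}\le\sigma^2\le\frac{r^2}{1+\tau\omega},
\end{equation}
where $\omega$ is the squared norm of the LLS correction and $\tau$ is its step length.

We first replace (\ref{old}) by optimal bounds. The left inequality turns out to be false, even for real symmetric matrices, and no positive function of $r,\tau,\omega$ can take its place. Once the second smallest singular value of the shifted projected matrix is given and is positive, a lower bound exists. Theorem~\ref{T1} finds both ends of the resulting range of $\sigma^2$.

We then show that in Krylov subspaces no separation of the Ritz values is needed. For linear systems, the inverse square of the GMRES residual norm is the sum of the inverse squares of the residual norms of the full orthogonalization method (FOM) over all steps so far \cite{Brown,CG,CM}. We prove counterparts for eigenvalue problems, where the shift changes from step to step and some steps may have no useful Ritz pair. Theorem~\ref{T2} is a sharp inequality of this form for Hermitian matrices. Theorem~\ref{T3} treats a simple eigenvalue of an arbitrary matrix. It determines $\sigma$, and hence $r/\sigma$, at step $k$ with a relative error that tends to zero with $k\sigma$, even if the current Ritz vector is poor. All statements refer to exact arithmetic.

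Section 2 fixes the notation. Section 3 compares the residual norms in a general subspace and in the Lanczos method, and Section 4 prepares the formulae for the Arnoldi method. The main results are in Section 5, examples are in Section 6, and Section 7 concludes.

\section{Ritz, refined and LLS approximations}
Let $A$ be a complex matrix of order $n$. Let the columns of $V$ be an orthonormal basis of a subspace $\cV$ of dimension $k\ge2$, and put $H=V^*AV$. If $Hy=\theta y$ and $\|y\|=1$, then $(\theta,Vy)$ is a Ritz pair. For $\zeta\in\mathbb C$ define
\[
\sigma(\zeta)=\min\{\|(A-\zeta I)u\|:u\in\cV,\ \|u\|=1\}.
\]
The two residual norms are $r=\|(A-\theta I)Vy\|$ and $\sigma=\sigma(\theta)$. We assume $\sigma>0$. With $R=AV-VH$, the matrix
\begin{equation}\label{M}
M=V^*(A-\theta I)^*(A-\theta I)V=(H-\theta I)^*(H-\theta I)+R^*R
\end{equation}
satisfies $r^2=y^*My$ and $\sigma^2=\lambda_{\min}(M)$.

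The \emph{separation} $\delta$ is the second smallest singular value of $H-\theta I$. It is positive exactly when the Ritz vector is unique up to scaling. For Hermitian $A$ it is the distance from $\theta$ to the other $k-1$ Ritz values.

The LLS method finds the vector $w\perp y$ for which $m=y+w$ minimizes $m^*Mm$. This vector is written $(I-yy^*)z$ in \cite{Rav}. Put
\[
K=m^*Mm,\qquad \omega=\|w\|^2,\qquad c=r^2-K.
\]
The normal equations say that $Mm$ is a multiple of $y$. Inner products with $m$, $y$ and $w$ give
\begin{equation}\label{normal}
Mm=Ky,\qquad y^*Mw=-c,\qquad w^*Mw=c.
\end{equation}
As in \cite{Rav}, we assume $w\ne0$ whenever LLS quantities are used. Then $c>0$, so the least Rayleigh quotient $\rho$ of $M$ on ${\rm span}\{y,w\}$ is attained at $s=y+\tau w$ for a unique real $\tau$.

In the Arnoldi method, $\cV=\cK_k$, where
\[
\cK_j={\rm span}\{v_1,Av_1,\dots,A^{j-1}v_1\}={\rm span}\{v_1,\dots,v_j\}
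\]
and the $v_j$ are orthonormal. For Hermitian $A$ this is the Lanczos method. We always assume that there is no breakdown, that is, $\dim\cK_{k+1}=k+1$. Then $A-\zeta I$ maps $\cK_j\setminus\cK_{j-1}$ into $\cK_{j+1}\setminus\cK_j$ for $1\le j\le k$, where $\cK_0=\{0\}$. In particular it is injective on $\cK_k$. A unit vector $u\in\cK_j$ is a Ritz vector of step $j$ with Ritz value $\zeta$ exactly when $(A-\zeta I)u$ is a nonzero multiple of $v_{j+1}$.

\section{Relations between the residual norms}
The first lemma expresses $\rho$ and $K$ through $r,\tau,\omega$. It is a rearrangement of identities in \cite[Section 3]{Rav}, and we include its short proof.

\begin{lem}\label{L1}
We have $\tau>1$ and
\begin{equation}\label{rho}
\rho=\frac{(\tau-1)r^2}{\tau-1+\tau^2\omega},\qquad K=(1+\tau\omega)\rho,\qquad
\frac{c}{r^2}=\frac{\omega}{1-1/\tau+\tau\omega}.
\end{equation}
For fixed $r,\omega>0$, these formulae define a bijection between $\tau\in(1,\infty)$ and $K\in(0,r^2)$.
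\end{lem}
\begin{proof}
The vector $(M-\rho I)s$ is orthogonal to $y$ and $m$. By (\ref{normal}), this gives $\rho=r^2-\tau c$ and $K=(1+\tau\omega)\rho$. Since $\rho\le K/(1+\omega)<K=r^2-c$, we have $\tau>1$. Solving the two equations gives (\ref{rho}). The last expression in (\ref{rho}) decreases strictly from $1$ to $0$ as $\tau$ runs from $1$ to $\infty$.
\end{proof}

The LLS method supplies one column of $M^{-1}$, namely $M^{-1}y=m/K$. The next lemma controls the remaining block by $\delta$, and then applies the standard norm estimate for a $2\times2$ block matrix. For $\delta>0$ write
\begin{equation}\label{Psi}
t=\frac K{\delta^2},\qquad \Psi=\frac{1+t}2+\sqrt{\Big(\frac{1-t}2\Big)^2+\omega},\qquad
\delta_0=\Big(\frac{cK}{\omega r^2}\Big)^{1/2}.
\end{equation}
Thus $\Psi$ is the larger eigenvalue of $\left[\begin{smallmatrix}1&\sqrt\omega\\ \sqrt\omega&t\end{smallmatrix}\right]$.

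\begin{lem}\label{L2}
If $\delta>0$, then $K/\sigma^2\le\Psi<1+t$ and $\delta\le\delta_0$. If $\delta=\delta_0$, then $K/\Psi=\rho$.
\end{lem}
\begin{proof}
Let $P=I-yy^*$. By (\ref{M}), $M\succeq\delta^2P$. Hence $\|M^{-1/2}P\|=\|PM^{-1/2}\|\le1/\delta$. For $u=\nu y+u'$ with $u'\perp y$, the relation $KM^{-1}y=y+w$ now gives
\[
Ku^*M^{-1}u\le|\nu|^2+2\sqrt\omega\,|\nu|\,\|u'\|+t\|u'\|^2\le\Psi\|u\|^2.
\]
Therefore $K/\sigma^2\le\Psi$. Testing $M\succeq\delta^2P$ on $w+(c/r^2)y$ gives $cK/r^2\ge\delta^2\omega$. So $\delta\le\delta_0$ and $\omega<t$. The matrix defining $\Psi$ is then positive definite, and $\Psi$ is less than its trace.

In the basis $y,w/\sqrt\omega$, the compression $M_2$ of $M$ satisfies
\[
M_2=\begin{bmatrix}r^2&-c/\sqrt\omega\\-c/\sqrt\omega&c/\omega\end{bmatrix},\qquad
KM_2^{-1}=\begin{bmatrix}1&\sqrt\omega\\ \sqrt\omega&K/\delta_0^2\end{bmatrix}.
\]
This proves the last assertion.
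\end{proof}

So $\sigma^2$ lies between $K/\Psi$ and $\rho$. The following lemma shows that the data allow every value in between.

\begin{lem}\label{L3}
Let $r,\omega>0$ and $\tau>1$ be given. Define $\rho,K,c,\delta_0$ by (\ref{rho}) and (\ref{Psi}), and let $0<\delta<\delta_0$. Every number in $(K/\Psi,\rho]$ equals $\sigma^2$ for some real symmetric $A$ of order $6$, some $\cV$ of dimension $3$, and a Ritz pair with exactly the data $r,\tau,\omega,\delta$.
\end{lem}
\begin{proof}
Let $s_0=(\delta_0^2-\delta^2)^{1/2}$. For parameters $s_1,s_2\ge0$ put
\[
Z=\delta^2I_2+\begin{bmatrix}s_0^2&s_0s_1\\s_0s_1&s_1^2+s_2\end{bmatrix},\qquad
g=\begin{bmatrix}r\\-\frac{r\sqrt\omega}{K}Ze_1\end{bmatrix},\qquad
M=gg^T+\begin{bmatrix}0&0\\0&Z\end{bmatrix}.
\]
Then $M$ is positive definite and $M\succeq H^2$ for $H=\diag(0,\delta,\delta)$. Set
\[
W=(M-H^2)^{1/2},\qquad A=\begin{bmatrix}H&W\\W&0\end{bmatrix},\qquad V=\begin{bmatrix}I_3\\0\end{bmatrix}.
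\]
The Ritz pair with $\theta=0$ and $y=e_1$ has separation $\delta$ and residual norm $r$, and the matrix (\ref{M}) is $M$. For $m=(1,\sqrt\omega,0)^T$ we have $g^Tm=r-r\omega\delta_0^2/K=K/r$, so $Mm=Ke_1$. Thus $K$ and $\omega$ have the prescribed values. By Lemma~\ref{L1}, so has $\tau$.

If $s_1=0$ and $s_2$ is large, then $M=M_2\oplus(\delta^2+s_2)$ and $\sigma^2=\rho$. In general $Z$ is the Schur complement of the first entry of $M$, so
\[
KM^{-1}=\begin{bmatrix}1&\sqrt\omega\,e_1^T\\ \sqrt\omega\,e_1&KZ^{-1}\end{bmatrix}.
\]
If $s_2=0$ and $s_1\to\infty$, then $Z^{-1}\to\diag(\delta^{-2},0)$, and hence $K/\sigma^2\to\Psi$. Continuity in $(s_1,s_2)$ gives the intermediate values.
\end{proof}

\subsection{Comparison with the earlier Lanczos steps}
Now let $A$ be Hermitian and $\cV=\cK_k$. For $1\le j\le k$, let $(\tilde\theta_j,\tilde u_j)$ be a Ritz pair of step $j$ whose Ritz value is nearest to $\theta$, and let $\tilde r_j$ be its residual norm. Put
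\begin{equation}\label{eta}
\eta_j^2=\|(A-\theta I)\tilde u_j\|^2=\tilde r_j^2+(\tilde\theta_j-\theta)^2.
\end{equation}
In particular $\eta_k=r$. By the Gram-Schmidt process, choose $d_j\in\cK_j$ so that the vectors $(A-\theta I)d_1,\dots,(A-\theta I)d_k$ are orthonormal. The $d_j$ are the search directions of MINRES \cite{PSa}. The next lemma bounds their lengths by Ritz quantities.

\begin{lem}\label{L4}
For $1\le j\le k$ we have $\|d_j\|\le1/\eta_j$.
\end{lem}
\begin{proof}
Let $V_j=[v_1\cdots v_j]$, $B=V_j^*AV_j-\theta I$ and $\nu=|v_{j+1}^*Av_j|>0$. The Gram matrix of $(A-\theta I)V_j$ is $X=B^2+\nu^2e_je_j^*$. Write $d_j=V_jd$ and $\tilde u_j=V_j\tilde y$. Up to a unimodular factor, $d$ is determined by the conditions $Xd\in{\rm span}\{e_j\}$ and $d^*Xd=1$.

If $\tilde\theta_j=\theta$, then $B\tilde y=0$. So $\tilde y/\eta_j$ satisfies these conditions, and $\|d\|=1/\eta_j$.

Otherwise put $\epsilon=|\tilde\theta_j-\theta|=1/\|B^{-1}\|$ and $g=\nu B^{-1}e_j$. Then $X=B(I+gg^*)B$ and $XB^{-1}g=(1+\|g\|^2)\nu e_j$. Hence
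\[
\|d\|^2=\frac{\|B^{-1}g\|^2}{\|g\|^2(1+\|g\|^2)}\le\frac1{\epsilon^2(1+\|g\|^2)}
\le\frac1{\epsilon^2(1+|g^*\tilde y|^2)}=\frac1{\tilde y^*X\tilde y}=\frac1{\eta_j^2}.\qedhere
\]
\end{proof}

\section{Bordering formulae}
Lemma~\ref{L4} uses the fact that $\|B^{-1}\|$ is determined by the nearest Ritz value. This fails for non-Hermitian matrices, so the Arnoldi method needs another argument.

Let $A$ be arbitrary, let $\cV=\cK_k$, and let $\lambda$ be an algebraically simple eigenvalue of $A$. Choose right and left eigenvectors $x,\ell$ with $\|x\|=1$ and $\ell^*x=1$, and put $\Pi=I-x\ell^*$. Let $S$ be the inverse of $A-\lambda I$ on the range of $\Pi$, extended by $Sx=0$. Define
\begin{equation}\label{kg}
\kappa=\|\ell\|\ge1,\qquad\gamma=1/\|S\|,\qquad\cD=\{\zeta:|\zeta-\lambda|\le\gamma/8\}.
\end{equation}
These depend on $A$ and $\lambda$ only. For normal $A$, we have $\kappa=1$, and $\gamma$ is the distance from $\lambda$ to the other eigenvalues.

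Let $J$ be the set of steps $j\in\{1,\dots,k\}$ that have a Ritz value in $\cD$. For $j\in J$, let $(\theta_j,u_j)$ have the least residual norm $r_j$ among the Ritz pairs of step $j$ with Ritz value in $\cD$. Define
\begin{equation}\label{h}
\frac1{h^2}=\sum_{j\in J}\frac1{r_j^2},
\end{equation}
with $1/h=0$ if $J$ is empty.

In the rest of this section we replace $A$ by $(A-\lambda I)/\gamma$, so that $\lambda=0$ and $\gamma=1$. From $S(A-\zeta I)u=\Pi u-\zeta S\Pi u$ and $u=(\ell^*u)x+\Pi u$ we obtain, for all $u$ and all $\zeta\in\cD$,
\begin{equation}\label{basic}
\|\Pi u\|\le\tfrac87\|(A-\zeta I)u\|,\qquad\big|\,\|u\|-|\ell^*u|\,\big|\le\|\Pi u\|.
\end{equation}
We also assume in this section that
\begin{equation}\label{close}
|\ell^*u|>\kappa\|\Pi u\|\quad\text{for some }u\in\cK_k.
\end{equation}
The opposite case is easy and is treated in the proof of Theorem~\ref{T3}.

Let $p\in\cK_k$ minimize $\|\Pi p\|$ subject to $\ell^*p=1$. Then $\|\Pi p\|\le1/\kappa$ and $\|p\|\le2$. Minimality gives $|\ell^*u|\,\|\Pi p\|\le\|\Pi u\|$ for $u\in\cK_k$, and so
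\begin{equation}\label{up}
\|u-(\ell^*u)p\|=\|\Pi u-(\ell^*u)\Pi p\|\le2\|\Pi u\|\qquad(u\in\cK_k).
\end{equation}
We shall border $A-\zeta I$ by the vector $p$. This is the familiar device of a Grushin problem \cite{SZ}.

Identify a linear functional on $\cK_{k+1}$ with the row of its values at $v_1,\dots,v_{k+1}$, indexed by $0,\dots,k$. Let $L$ be the restriction of $\ell^*$, so that $L_j=\ell^*v_{j+1}$ and $\|L\|\le\kappa$. The matrix $A$ maps $\cK_k$ injectively into $\ker L$, and both spaces have dimension $k$. Hence there is a unique linear map $F:\cK_{k+1}\to\cK_k$ with
\[
AFq=q-(Lq)p.
\]
Define
\[
\alpha=\ell^*F,\qquad a=\|\alpha\|,\qquad Gq=Fq-(\alpha q)p.
\]
We have $a>0$, because $FAp=p$. Also $LG=0$ and $Fp=Gp=0$. Since $\Pi Fq=Sq-(Lq)S\Pi p$, we have $\|\Pi F\|\le2$. Then (\ref{up}) gives $\|G\|\le4$. So for $\zeta\in\cD$ we may define
\[
Q(\zeta)=(I-\zeta G)^{-1},\qquad\phi(\zeta)=\alpha Q(\zeta),\qquad f(\zeta)=L+\zeta\phi(\zeta),
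\]
and these satisfy
\begin{equation}\label{phi}
\|Q(\zeta)\|\le2,\qquad\|\phi(\zeta)-\alpha\|\le8|\zeta|a,\qquad f(\zeta)p=1.
\end{equation}
Let $N(\zeta)$ be the norm of the restriction of $\phi(\zeta)$ to $\ker f(\zeta)$. Equivalently, it is the distance from the row $\phi(\zeta)$ to the line $\mathbb Cf(\zeta)$.

The following lemma shows that the row $\phi$ describes both the refined residual norm and the Ritz residual norms of all steps.

\begin{lem}\label{L5}
Let $\zeta\in\cD$.\\
a) We have $(A-\zeta I)\cK_k=\ker f(\zeta)$ and $|1/\sigma(\zeta)-N(\zeta)|\le4$.\\
b) The entry $f_j(\zeta)$ vanishes if and only if $j\ge1$ and $\zeta$ is a Ritz value of step $j$. In that case the residual norm $r'$ of this Ritz pair satisfies $\big|1/r'-|\phi_j(\zeta)|\big|\le4$.
\end{lem}
\begin{proof}
The definitions give $(A-\zeta I)Fq'=(I-\zeta G)q'-(Lq'+\zeta\alpha q')p$ for $q'\in\cK_{k+1}$. Take $q'=Q(\zeta)q$ and use $LQ(\zeta)=L$. Together with (\ref{basic}) and $\|\Pi FQ(\zeta)\|\le4$, this gives
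\begin{equation}\label{border}
(A-\zeta I)FQ(\zeta)q=q-(f(\zeta)q)\,p,\qquad
\big|\,\|FQ(\zeta)q\|-|\phi(\zeta)q|\,\big|\le4\|q\|.
\end{equation}
Thus $\ker f(\zeta)\subseteq(A-\zeta I)\cK_k$, and equality follows by dimension. On this space $FQ(\zeta)$ is the inverse of $(A-\zeta I)|_{\cK_k}$, whose norm is $1/\sigma(\zeta)$. This proves a).

By a), $f_j(\zeta)=0$ exactly when $(A-\zeta I)u=v_{j+1}$ for some $u\in\cK_k$. By the last paragraph of Section 2, this means that $j\ge1$, $u\in\cK_j$, and $(\zeta,u/\|u\|)$ is a Ritz pair of step $j$. Then $u=FQ(\zeta)v_{j+1}$ and $r'=1/\|u\|$, so (\ref{border}) proves b).
\end{proof}

Next we relate the best refined residual norm in $\cD$ to $a$. Put $\mu=-L\alpha^*/a^2$. Then $L+\mu\alpha$ is orthogonal to $\alpha$, and $|\mu|\le\kappa/a$.

\begin{lem}\label{L6}
We have $|\zeta|N(\zeta)\le\kappa$ on $\cD$, and $|\sup_{\cD}N-a|\le8\kappa$.
\end{lem}
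\begin{proof}
On $\ker f(\zeta)$ we have $\zeta\phi(\zeta)=-L$, which gives the first assertion. By (\ref{phi}), $N\le a+8|\zeta|a$. If $N\ge a$, then $|\zeta|a\le\kappa$. So $N\le a+8\kappa$ in all cases.

For the lower bound we may assume $a\ge8\kappa$, so that $\mu\in\cD$. Let $q'$ be the unit vector with coordinates $\alpha^*/a$, and let $q=(I-\mu G)q'$. Then $f(\mu)q=(L+\mu\alpha)q'=0$, $\phi(\mu)q=a$ and $\|q\|\le1+4\kappa/a$. Hence $N(\mu)\ge a/(1+4\kappa/a)\ge a-4\kappa$.
\end{proof}

It remains to relate $h$ to $a$. For this we must show that a step with a large entry $\alpha_j$ has a Ritz value in $\cD$. Define the row $\psi$ by $\psi_j=\phi_j(\theta_j)$ for $j\in J$, and $\psi_j=0$ for the other indices in $\{0,\dots,k\}$. Lemma~\ref{L5} gives
\begin{equation}\label{psi}
\theta_j\psi_j=-L_j,\qquad\big|1/r_j-|\psi_j|\big|\le4\qquad(j\in J).
\end{equation}

\begin{lem}\label{L7}
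We have $\|\psi-\alpha\|^2\le(112\kappa+50\sqrt k)\,a$ and $|1/h-a|\le112\kappa+54\sqrt k$.
\end{lem}
\begin{proof}
Put $\Lambda_j=\sum_{i\ge0}8^{1-i}|\alpha G^iv_{j+1}|$. The Neumann series for $Q$, Minkowski's inequality and $\|G\|\le4$ give
\[
|\phi_j(\zeta)-\alpha_j|\le|\zeta|\Lambda_j\quad(\zeta\in\cD),\qquad\Lambda_j\ge8|\alpha_j|,\qquad\|\Lambda\|\le16a.
\]
Let $E_j=|L_j|\Lambda_j$, so that $\sum_jE_j\le16\kappa a$. By (\ref{psi}), $|\psi_j|\,|\psi_j-\alpha_j|\le E_j$ for $j\in J$, and this is trivial for $j\notin J$. We estimate
\[
\Delta_j=|\psi_j-\alpha_j|\,(|\psi_j|+|\alpha_j|)
\]
in three cases.

\emph{Case 1: $|\alpha_j|\le4|\psi_j|$.} Then $\Delta_j\le5E_j$.

\emph{Case 2: $|\alpha_j|>4|\psi_j|$ and $|\alpha_j|^2\le4E_j$.} Then $\Delta_j\le\frac{25}{16}|\alpha_j|^2\le7E_j$.

\emph{Case 3: $|\alpha_j|>4|\psi_j|$ and $|\alpha_j|^2>4E_j$.} Since $\Lambda_j\ge8|\alpha_j|$, we have $|\alpha_j|>32|L_j|$. So the disc $|\zeta|\le2|L_j|/|\alpha_j|$ lies in $\cD$. On this disc,
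\[
|\phi_j(\zeta)|\ge|\alpha_j|-2E_j/|\alpha_j|\ge|\alpha_j|/2.
\]
Hence $\zeta\mapsto-L_j/\phi_j(\zeta)$ maps the disc continuously into itself. By Brouwer's theorem it has a fixed point, which is a zero of $f_j$. Lemma~\ref{L5}(b) and the minimality of $r_j$ show that $j\in J$ and $1/r_j\ge|\alpha_j|/2-4$. By (\ref{psi}),
\[
|\alpha_j|/4>|\psi_j|\ge|\alpha_j|/2-8.
\]
Thus $|\alpha_j|<32$, and $\Delta_j\le\frac{25}{16}|\alpha_j|^2\le50|\alpha_j|$.

Case 3 occurs for at most $k$ indices. Therefore $\sum_j\Delta_j\le(112\kappa+50\sqrt k)a$. This sum bounds both $\|\psi-\alpha\|^2$ and $\big|\|\psi\|^2-a^2\big|$. Division by $\|\psi\|+a\ge a$ gives $\big|\|\psi\|-a\big|\le112\kappa+50\sqrt k$. Finally, (\ref{psi}) gives $\big|1/h-\|\psi\|\big|\le4\sqrt k$.
\end{proof}

\section{Main results}
We begin with an arbitrary subspace, which is the setting of (\ref{old}).

\begin{thm}\label{T1}
Let $(\theta,Vy)$ be a Ritz pair with $\sigma>0$, $w\ne0$ and $\delta>0$. With $\Psi$ as in (\ref{Psi}),
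\begin{equation}\label{new}
\frac K\Psi\le\sigma^2\le\frac{r^2}{1+\frac{\tau}{\tau-1}\,\tau\omega}.
\end{equation}
For every attainable quadruple $(r,\tau,\omega,\delta)$, the two sides are the infimum and the maximum of $\sigma^2$ over all matrices and subspaces with these data. This remains true for real symmetric matrices of order $6$ and $k=3$. If only $r,\omega>0$ and $\tau>1$ are prescribed, then $\sigma^2$ takes every positive value up to the right-hand side of (\ref{new}).
\end{thm}
\begin{proof}
By Lemma~\ref{L1}, the right-hand side is $\rho$, a Rayleigh quotient of $M$. Lemma~\ref{L2} gives the left inequality and $\delta\le\delta_0$. For $\delta<\delta_0$, optimality is Lemma~\ref{L3}. For $\delta=\delta_0$, the two sides coincide, and the construction in Lemma~\ref{L3} with $s_0=0$ realizes the data. The last assertion follows by letting $\delta\to0$, since $K/\Psi\le K/t=\delta^2$.
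\end{proof}

The last assertion shows that the left inequality of (\ref{old}) can fail for every triple $(r,\tau,\omega)$, whatever constant replaces $14$. In the right inequality, the term $\tau\omega$ has gained the factor $\tau/(\tau-1)$. The following corollary gives a condition under which (\ref{old}) is valid. It also provides an upper bound for $\tau$, which was asked for in \cite[Section 6]{Rav}. By Lemma~\ref{L3}, there is no unconditional one.

\begin{cor}\label{C1}
Assume the hypotheses of Theorem~\ref{T1}.\\
a) If $t=K/\delta^2<1$, then
\[
1+\tau\omega\le\frac K{\sigma^2}\le1+\frac\omega{1-t},\qquad\tau\le\frac1{1-t}.
\]
In particular, (\ref{old}) holds if $t\le13/14$.\\
b) If $R$ has rank one, as in the Arnoldi method, then $\frac12\min\{K,\delta^2\}\le\sigma^2\le\min\{K,\delta^2\}$.
\end{cor}
\begin{proof}
a) Use $K/\rho=1+\tau\omega$, $(\Psi-1)(\Psi-t)=\omega$ and $\Psi\ge1$. For the last statement, use also $\tau>1$ and $\tau K=\rho+(\tau-1)r^2$.

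b) Lemma~\ref{L2} gives $1/\sigma^2\le1/K+1/\delta^2$, and we have $\sigma^2\le\rho\le K$. The span of the two lowest right singular vectors of $H-\theta I$ contains a unit vector in $\ker R$. So $\sigma\le\delta$ by (\ref{M}).
\end{proof}

In the Lanczos method, the earlier Ritz pairs can replace both $\delta$ and the LLS quantities.

\begin{thm}\label{T2}
Let $A$ be Hermitian, let $\cV=\cK_k$ with no breakdown, and let $\theta$ be any Ritz value of step $k$. With $\eta_j$ as in (\ref{eta}),
\begin{equation}\label{lanc}
\max_{1\le j\le k}\frac{r^2}{\eta_j^2}\le\frac{r^2}{\sigma^2}\le\sum_{j=1}^k\frac{r^2}{\eta_j^2}
=1+\sum_{j=1}^{k-1}\frac{r^2}{\tilde r_j^2+(\tilde\theta_j-\theta)^2}.
\end{equation}
\end{thm}
\begin{proof}
We have $\sigma\le\eta_j$, because $\tilde u_j\in\cK_k$. Write the unit refined vector as $\sum_jc_jd_j$. Then $\sigma^2=\sum_j|c_j|^2$. The Cauchy-Schwarz inequality and Lemma~\ref{L4} give $1\le\sigma^2\sum_j\|d_j\|^2\le\sigma^2\sum_j\eta_j^{-2}$.
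\end{proof}

Example~\ref{E2} below shows that the upper bound in (\ref{lanc}) is sharp for every $k$. Our last theorem gives an asymptotic equality for general matrices. When $J$ is not empty, let $u_*$ be one of the vectors $u_j$ with the least $r_j$, and put
\begin{equation}\label{hat}
\hat\theta=h^2\sum_{j\in J}\frac{\theta_j}{r_j^2},\qquad\beta=\dist\big(u_*,(A-\hat\theta I)\cK_k\big).
\end{equation}
Thus $\hat\theta\in\cD$ is a weighted mean of Ritz values, and $\beta\le1$.

\begin{thm}\label{T3}
Let $\lambda$ be an algebraically simple eigenvalue of an arbitrary matrix $A$, and let $\cV=\cK_k$ with no breakdown. Use the notation (\ref{kg}), (\ref{h}) and (\ref{hat}).\\
a) With $\sigma_*=\min_{\zeta\in\cD}\sigma(\zeta)$,
\begin{equation}\label{sum}
\Bigg|\frac1{\sigma_*}-\Big(\sum_{j\in J}\frac1{r_j^2}\Big)^{1/2}\Bigg|\le\frac{180\,\kappa\sqrt k}{\gamma}.
\end{equation}
b) There are constants $\xi_0,C>0$, depending only on $\kappa$, with the following property. If $\theta\in\cD$ and $\xi:=k\sigma(\theta)/\gamma\le\xi_0$, then $J$ is not empty, $\beta\ge1/\kappa-C\xi$, and
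\[
\sigma(\theta)^2=\big(h^2+\beta^2|\theta-\hat\theta|^2\big)(1+\varepsilon),\qquad|\varepsilon|\le C\sqrt\xi.
\]
In particular, if this $\theta$ is a Ritz value of step $k$ with residual norm $r$, then
\begin{equation}\label{ratio}
\frac{\sigma^2}{r^2}=\Bigg[\Big(\sum_{j\in J}\frac{r^2}{r_j^2}\Big)^{-1}+\beta^2\frac{|\theta-\hat\theta|^2}{r^2}\Bigg](1+\varepsilon).
\end{equation}
\end{thm}
\begin{proof}
The statements are invariant under shifting and scaling, so let $\lambda=0$ and $\gamma=1$.

a) Suppose that (\ref{close}) fails. Then (\ref{basic}) gives $1/\sigma(\zeta)\le\frac87(1+\kappa)\le3\kappa$ on $\cD$. As $r_j\ge\sigma(\theta_j)$, both terms on the left of (\ref{sum}) lie in $[0,3\kappa\sqrt k]$, and we are done. If (\ref{close}) holds, Lemmas~\ref{L5} and \ref{L6} give $|1/\sigma_*-a|\le8\kappa+4$. By Lemma~\ref{L7}, the left side of (\ref{sum}) is then at most $120\kappa+4+54\sqrt k\le180\kappa\sqrt k$.

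b) All constants in $O(\cdot)$ below depend only on $\kappa$, and $\xi_0$ is taken small in terms of $\kappa$. In particular $\xi_0<1/(3\kappa)$, so (\ref{close}) holds by the proof of a). Lemma~\ref{L5} gives $\sigma(\theta)N(\theta)=1+O(\xi)$. Lemma~\ref{L6} gives $|\theta|\le\kappa/N(\theta)$ and $a\ge N(\theta)-8\kappa$. With Lemma~\ref{L7} we obtain
\begin{equation}\label{small}
|\theta|=O(\xi),\qquad k/a=O(\xi),\qquad 1/h=a\,(1+O(\xi)).
\end{equation}
In particular $J$ is not empty.

First we compute $N(\theta)$. Let $b=\|L+\mu\alpha\|=\dist(L,\mathbb C\alpha)$. Since $(L+\mu\alpha)p=1$ and $\|p\|\le2$, we have $1/2\le b\le\kappa$. For $\zeta\in\cD$, orthogonality gives $\|L+\zeta\alpha\|^2=b^2+a^2|\zeta-\mu|^2$, and (\ref{phi}) gives
\[
\|f(\zeta)-(L+\zeta\alpha)\|\le8|\zeta|^2a\le8|\zeta|\big(\|L+\zeta\alpha\|+\kappa\big).
\]
Therefore
\begin{equation}\label{fnorm}
\|f(\zeta)\|=\big(b^2+a^2|\zeta-\mu|^2\big)^{1/2}\big(1+O(|\zeta|)\big).
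\end{equation}
The pairs $(\phi(\theta),f(\theta))$ and $(\phi(\theta),L)$ have the same Gram determinant. Taking square roots and using (\ref{phi}), we get
\[
N(\theta)\|f(\theta)\|=\|L\|\dist(\phi(\theta),\mathbb CL)
=\|L\|\dist(\alpha,\mathbb CL)+O(|\theta|a)=ab\,(1+O(\xi)).
\]
With (\ref{fnorm}), this yields
\begin{equation}\label{pre}
\sigma(\theta)=\big(a^{-2}+b^{-2}|\theta-\mu|^2\big)^{1/2}(1+O(\xi)).
\end{equation}

Next we compare $\mu$ with $\hat\theta$. By (\ref{psi}), $\big|r_j^{-2}-|\psi_j|^2\big|\le8|\psi_j|+16$ and $|\theta_j\psi_j|\le\kappa$ for $j\in J$. Lemma~\ref{L7} gives $\|\psi-\alpha\|=O(\sqrt{ak})$. Hence
\[
\sum_{j\in J}\frac{\theta_j}{r_j^2}=\sum_{j\in J}\theta_j|\psi_j|^2+O(k)=-L\psi^*+O(k)=a^2\mu+O(k+\sqrt{ak}).
\]
By (\ref{small}) and $|\mu|\le\kappa/a$, it follows that
\begin{equation}\label{centre}
\hat\theta=\mu+O(\sqrt\xi/a),\qquad|\hat\theta|=O(\xi).
\end{equation}

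Finally we compare $b$ with $\beta$. Equations (\ref{fnorm}) and (\ref{centre}) give $\|f(\hat\theta)\|=b(1+O(\xi))$. The residual norm of $u_*$ is at most $\sqrt k\,h=O(\xi)$. So (\ref{basic}) and (\ref{up}) give $|\ell^*u_*|=1+O(\xi)$ and $\|u_*-(\ell^*u_*)p\|=O(\xi)$. Since $f(\hat\theta)p=1$, Lemma~\ref{L5}(a) yields
\begin{equation}\label{beta}
\beta=\frac{|f(\hat\theta)u_*|}{\|f(\hat\theta)\|}=\frac{1+O(\xi)}b.
\end{equation}
This proves the lower bound for $\beta$. By (\ref{small}), (\ref{centre}) and (\ref{beta}), the vectors $(1/a,|\theta-\mu|/b)$ and $(h,\beta|\theta-\hat\theta|)$ of $\mathbb R^2$ differ by $O(\sqrt\xi)$ times the norm of the first. Now (\ref{pre}) completes the proof.
\end{proof}

Theorem~\ref{T3} assumes nothing about the size of $r$ or the conditioning of the projected matrices. Its constants do not depend on $n$, $k$, $\|A\|$ or $v_1$. For normal $A$ we have $\kappa=1$, so $\beta$ may be replaced by $1$ after enlarging $C$.

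For Hermitian $A$ the formula simplifies further. A Ritz value with residual norm $r'$ is within $r'^2/d$ of the nearest eigenvalue, where $d$ is its distance from the other eigenvalues \cite[Section 11.7]{Par}. In $\cD$ we have $d\ge7\gamma/8$. So $|\theta-\lambda|=O(r^2/\gamma)$ and $|\hat\theta-\lambda|=O(kh^2/\gamma)=O(\xi h)$, and (\ref{ratio}) becomes
\begin{equation}\label{herm}
\frac{\sigma^2}{r^2}=\Big(\sum_{j\in J}\frac{r^2}{r_j^2}\Big)^{-1}\big(1+O(\sqrt\xi)\big)+O\Big(\frac{r^2}{\gamma^2}\Big).
\end{equation}

\section{Examples}
We first list what is needed to evaluate the results, and then give three examples that can be checked by hand.

\subsection{Evaluation of the bounds}
Theorem~\ref{T1} needs the LLS quantities and $\delta$. Since $\Psi$ increases with $t$, any positive lower bound for $\delta$ may be used in (\ref{new}). For Hermitian $A$, the value of $\delta$ is read off from the Ritz values. For general $A$ it is an additional singular value computation, and Theorem~\ref{T1} shows that some additional information is unavoidable.

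Theorem~\ref{T2} needs only the Ritz values and residual norms of the steps already taken. Formula (\ref{ratio}) needs those with Ritz value in $\cD$, and for non-normal $A$ also one Hessenberg least squares problem for $\beta$. The disc $\cD$ and the error terms involve $\lambda$, $\gamma$ and $\kappa$, so Theorem~\ref{T3} is an a priori statement.

\subsection{Worked examples}
\begin{eg}\label{E1}
The lower bound in (\ref{old}) fails already for the Lanczos method. Let
\[
H=\diag(0,\,0.1,\,1),\qquad g=(1,\,0.01,\,1)^T,\qquad A=\begin{bmatrix}H&g\\g^T&0\end{bmatrix},\qquad V=\begin{bmatrix}I_3\\0\end{bmatrix}.
\]
A unit vector $q\in\mathbb R^3$ with $g^Tq=g^THq=0$ has no zero entry. So $\cV=\cK_3$ for $v_1=Vq$. Take $\theta=0$ and $y=e_1$. Then $M=H^2+gg^T$ and $r=1$, and (\ref{normal}) holds with $K=1/2.01$ and $w=-K(0,1,1)^T$. Thus $\omega=2K^2$, and (\ref{rho}) gives $1.40<\tau<1.41$ and $\tau^2\omega<1$.

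The left side of (\ref{old}) therefore exceeds $0.019$, while $\sigma^2\le e_2^TMe_2=0.0101$. Theorem~\ref{T1} with $\delta=0.1$ gives $\sigma^2>0.00999$.

The Ritz and refined vectors are not orthogonal here, as \cite{Rav} requires. Indeed, an eigenvector of $M$ with first entry zero would be orthogonal to $g$ and would be an eigenvector of $H^2$, which is impossible. The argument in \cite{Rav} breaks in the proof of its Theorem~7, where a factor $(\alpha_3-\alpha_6)/\alpha_3$ is written as $(\alpha_3-\alpha_6)/\alpha_6$, in the notation used there.
\end{eg}

\begin{eg}\label{E2}
The upper bound in (\ref{lanc}) is attained in the limit, for any prescribed ratios of the $\eta_j$. Let $\chi_1=1$ and $\chi_2,\dots,\chi_k>0$. Let $U$ be unit lower bidiagonal of order $k$ with subdiagonal entries $\chi_{i+1}/\chi_i$. Put
\[
T=UU^T,\qquad A=\begin{bmatrix}0&\epsilon e_1^T\\ \epsilon e_1&T\end{bmatrix},\qquad v_1=e_1,
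\]
and let $\epsilon\downarrow0$. The leading blocks $T_i$ of $T$ are positive definite, and $|e_i^TT_i^{-1}e_1|=\chi_i$.

By perturbation theory for a simple eigenvalue, the smallest Ritz value of step $j$ is $O(\epsilon^2)$, and the others stay away from zero. Its Ritz vector $\tilde u_j$ has coordinates $(1,-\epsilon T_{j-1}^{-1}e_1)+O(\epsilon^2)$. Taking for $\theta$ the smallest Ritz value of step $k$, we find that $\tilde r_j$ and $\eta_j$ both equal $\epsilon\chi_j+O(\epsilon^2)$.

As in residual smoothing for linear systems \cite{ZW}, put $u=\sum_j\chi_j^{-2}\tilde u_j$ and $\Sigma=\sum_j\chi_j^{-2}$. Ritz residuals of different steps are orthogonal. So $\|(A-\theta I)u\|=\epsilon\sqrt\Sigma+O(\epsilon^2)$, while $\|u\|=\Sigma+O(\epsilon)$. Together with Theorem~\ref{T2}, this gives $\sigma^2\sum_j\eta_j^{-2}\to1$.
\end{eg}

\begin{eg}\label{E3}
The order $\sqrt k$ in (\ref{sum}) cannot be lowered. Let $A$ be the direct sum of the scalar $\lambda=0$ and a cyclic shift of order $k+1$, and let $v_1$ be a coordinate vector of the second block. Then $\kappa=\gamma=1$. Each step has the single Ritz value $0$, with residual norm $1$. So $1/h=\sqrt k$, while $1/\sigma_*\le8/7$.
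\end{eg}

\section{Conclusions}
The bounds (\ref{new}) replace (\ref{old}), and they are the best possible in terms of the LLS quantities and the separation $\delta>0$. Their upper side is the residual norm of the LLS vector, and is implicit in the identities of \cite{Rav}. What is added here is the lower side and the optimality of both.

The bounds of \cite{Jia04,JZ} contain the angle between the Ritz and refined vectors, and so need the refined vector. The numbers $\sqrt K$ and $\sigma$ are also a least squares distance and the corresponding total least squares distance. Paige and Strako\v s \cite{PSt} bounded the ratio of such distances using the smallest singular values of the coefficient matrix and of the augmented matrix, and the latter is $\sigma$ itself. The two sides of (\ref{new}) contain neither the refined vector nor $\sigma$.

For Krylov subspaces, Theorems~\ref{T2} and \ref{T3} carry the relation between FOM and GMRES over to eigenvalue problems. They do not need the separation condition of \cite{JS}, and they concern the standard Rayleigh-Ritz projection, whereas \cite{Shao} removes that condition by randomizing the projection. Near a simple eigenvalue, and once $k\sigma/\gamma$ is small, (\ref{ratio}) gives the ratio of the residual norms to leading order. In the Hermitian case, (\ref{lanc}) shows that refinement can gain a large factor only if some earlier Ritz pair was much better than the present one, or many were about as good. Under the hypotheses of Theorem~\ref{T3}(b), and for $r\ll\gamma$, (\ref{herm}) shows that it then does. Theorem~\ref{T3} does not cover multiple eigenvalues, and neither Krylov result covers block or Jacobi-Davidson subspaces.

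\end{document}
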